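# Group Averages and the Necessity of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Mundlak estimators adjust for unobserved differences between groups by conditioning on group averages of functions of the treatment and covariates. This is known to work when the groups form an exponential family. We ask whether it can work otherwise, since adjustment requires the averages only to balance, which is weaker than sufficiency. Under smoothness conditions, once a group has more units than there are averages, balance at that one group size forces a logit assignment model. For a broad class of specifications, including the full polynomial ones of degree two or more in any number of covariates, it forces the entire exponential family. Mundlak's original specification is an exception. On a rectangle with a monotone propensity score, three units per group force the exponential family. With a normal covariate no single group size does, and we find all the additional solutions: they are periodic perturbations whose period depends on the group size.

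**Keywords**: groups, balancing scores, sufficiency, exponential families, Mundlak regression, unconfoundedness.

## 1 Introduction

An increasingly common way to estimate causal effects with grouped data is to assume that

$$W_i\ \perp\!\!\!\perp\ \bigl(Y_i(0),Y_i(1)\bigr)\ \big|\ X_i,\overline S. \tag{1.1}$$

Here $W_i$ is a binary treatment, $X_i$ is a vector of covariates, and $\overline S$ is the average of a chosen function $S(W_j,X_j)$ over the $n$ sampled units in the group of unit $i$. The choice $S=(W,X)$ corresponds to the regression of Mundlak (1978). Arkhangelsky and Imbens (2024) base their Generalized Mundlak Estimator on (1.1). They derive it from unconfoundedness within groups, together with the assumption that $(W_i,X_i)$ has density

$$f_l(w,x)=h(w,x)\exp\bigl\{\eta(l)^\top S(w,x)+\eta_0(l)\bigr\} \tag{1.2}$$

in the group with label $l$.

Model (1.2) appears to deliver much more than is needed. It makes the whole distribution of a group's treatments and covariates, given $\overline S$, free of $l$. Condition (1.1) needs this for one conditional probability only, that of a unit's own treatment. Moreover, (1.2) restricts how the distribution of the covariates varies across groups, something causal analyses usually leave unrestricted. One might therefore expect (1.1) to hold far more widely. Does it?

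Our first set of results shows that for most polynomial specifications, and many others, it does not. Suppose $n>\dim S$. If (1.1) is to hold without restrictions on the outcomes, assignment must follow a logit model with group-specific coefficients (Theorem 1). Under a mild nondegeneracy condition, all of (1.2) must hold in three settings (Theorem 2):

- $S$ contains the covariates through a full polynomial of degree at least two;
- $S=(W,X,WX)$;
- the covariate is scalar and bounded, the model is analytic, and $S$ is any statistic containing $W$, $X$ and a nonlinear function of $X$.

The bound $n>\dim S$ cannot be lowered in general.

Our second set of results concerns $S=(W,X)$, where the answer depends on the support of the covariates. On a rectangle, with a monotone propensity score, (1.2) is necessary at every $n\ge3$ (Theorem 3). Now suppose that in one group $X$ is normal in both treatment arms, with equal variances and means $\delta$ apart. Then the other groups may depart from (1.2) by any factor that is periodic in $x$ with period $\delta/(n-1)$, and by nothing else (Theorem 4). Balance is thus strictly weaker than sufficiency at every group size.

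Two consequences are relevant for practice. Conditioning on group averages can confound a randomized experiment. And in the textbook logit model with group intercepts, as many as $n-1$ covariate averages are needed.

## 2 Examples

We begin with two examples, both with $S=(W,X)$.

### 2.1 A discrete covariate

Let $n=3$, and let $X_i$ take the values $0,1,2$ with group-specific probabilities $\phi_0,\phi_1,\phi_2$. In every group, treatment is randomized with probabilities $1/4,1/2,3/4$ at these three values. Adjusting for $X_i$ alone is therefore valid.

Consider a unit with $X_i=1$ in a group with $\overline X=1$ and $\overline W=1/3$. The other two covariates are either $\{1,1\}$ or $\{0,2\}$. The unit is the treated one with probability $1/3$ in the first case and $3/13$ in the second. Combining the cases gives

$$\mathrm{pr}\bigl(W_i=1\mid X_i=1,\overline X=1,\overline W=1/3,\text{ group}\bigr)=\frac{2+3\varrho}{6+13\varrho},\qquad \varrho=\frac{\phi_0\phi_2}{\phi_1^2}.$$

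If $\varrho$ varies across groups, treatment becomes informative about the group once we condition on the averages. If $\varrho$ does not vary, the log probabilities of any two groups differ by an affine function of $x$, which is exactly (1.2).

### 2.2 A normal covariate

Now let $X_j=\delta W_j+\epsilon_j$ in a reference group, with independent standard normal errors. Number the units other than $i$ by $1,\dots,m$, where $m=n-1$. Let $K$ be the number of treated units among them, and $B$ the sum of their covariates. Then

$$X_j=\frac Bm+\frac{\delta}{m}\,(mW_j-K)+(\epsilon_j-\bar\epsilon), \tag{2.1}$$

where the residuals $\epsilon_j-\bar\epsilon$ are independent of $B$ and of the treatments.

Form a second group by multiplying the density by a function $\varpi(x)$ with period $\delta/m$. The middle term in (2.1) is a whole number of periods. Given $B$, the likelihood ratio $\prod_j\varpi(X_j)$ is therefore independent of $K$. For fixed $X_i$ and $\overline S$, changing $W_i$ changes only $K$, so $W_i$ carries no information about the group. Condition (1.1) holds, although the admissible densities lie in no finite-dimensional exponential family.

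### 2.3 Related Literature

Arkhangelsky and Imbens (2024) prove that (1.2) implies (1.1). Versions of this implication underlie the panel methods of Arkhangelsky and Imbens (2022), the Mundlak balancing weights of Ben-Michael, Feller and Keele (2026), and the network estimator of Fu, Wang and Zhang (2026). Related index restrictions appear in Altonji and Matzkin (2005) and Liu, Poirier and Shiu (2021). We know of no earlier converse.

The closest classical result is the Darmois–Koopman–Pitman theorem, which derives an exponential family from a low-dimensional sufficient statistic (Koopman, 1936; Barankin and Maitra, 1963). Its proofs start from a pointwise factorization of the likelihood. Balance supplies only an identity between integrals over level sets of the statistic, and Section 2.2 shows that the conclusion can then fail. In this respect our problem resembles the characterizations by regression on a sum in Kagan, Linnik and Rao (1973).

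Theorem 1 is related to results on the special role of the logit in Andersen (1977), Magnac (2004) and Chamberlain (2010). Those papers, like the conditional weighting methods of Skinner and D'Arrigo (2011) and He (2018), condition on the covariates or item parameters of all units in the group. The distribution of the covariates plays no role there, whereas it is our main object.

The perturbation in Section 2.2 adapts the device that shows the lognormal law is not determined by its moments (Stieltjes, 1894; Heyde, 1963). The bias in Section 2.1 is an instance of conditioning on a collider (Greenland, Pearl and Robins, 1999).

## 3 Balance and Sufficiency

### 3.1 Setup

We keep the first two assumptions of Arkhangelsky and Imbens (2024), adding common support.

**Assumption 3.1** (Sampling). *A group has a random label $L$ in a standard Borel space. Given $L=l$, the vectors $(W_i,X_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are i.i.d., with $n\ge2$. The law $P_l$ of $(W_i,X_i)$ has a strictly positive, jointly measurable density $f_l(w,x)$ with respect to counting measure times a fixed measure on $\mathbb X\subseteq\mathbb R^d$.*

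**Assumption 3.2** (Unconfoundedness within groups). $W_i\perp\!\!\!\perp(Y_i(0),Y_i(1))\mid X_i,L$.

Throughout, $P$ and $Q$ are two laws of $(W,X)$ with positive densities, and $p(x)$ and $\tilde p(x)$ are their propensity scores. We say that $S$ *balances* $P$ and $Q$ at size $n$ if $\mathrm{pr}(W_i=1\mid X_i,\overline S)$ is almost surely the same under both. This is exactly the property that (1.1) requires.

**Proposition 1** (Balance). *Fix the law of $L$ and the laws $P_l$. Condition (1.1) holds for all potential outcomes satisfying Assumptions 3.1 and 3.2 if and only if $S$ balances $P_l$ and $P_{l'}$ for all $l,l'$ in a set of probability one.*

All proofs are in the appendices. Let $\mathcal S$ be the linear span of the constant and the components of $S$. We call $Q$ a *tilt* of $P$ if $\log(dQ/dP)\in\mathcal S$. Model (1.2) says that any two groups are tilts of one another. The question is therefore whether balanced laws must be tilts.

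Define two spaces of functions of $x$:

$$\mathcal B=\{s\in\mathcal S:\ s(1,\cdot)=s(0,\cdot)\},\qquad \mathcal D=\{s(1,\cdot)-s(0,\cdot):\ s\in\mathcal S\}.$$

We say that $S$ *has interactions* if $\mathcal D$ contains a nonconstant function.

**Assumption 3.3** (Smoothness). *$\mathbb X$ is open and connected. $P$ and $Q$ have positive $C^\infty$ Lebesgue densities. $S$ is real analytic in $x$, its first component is $W$, and its components together with the constant are linearly independent.*

### 3.2 Necessity Results

Our first result concerns the assignment model and allows any such $S$.

**Theorem 1** (Logit assignment). *Suppose Assumption 3.3 holds and $n>\dim S$. If $S$ balances $P$ and $Q$ at size $n$, then*

$$\operatorname{logit}\tilde p-\operatorname{logit}p\in\mathcal D.$$

Without interactions, groups can thus differ in their assignment rules only through a logit intercept. Theorem 1 leaves the distribution of the covariates free. The next theorem, our main result, determines it too.

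**Theorem 2** (Necessity of the exponential family). *Suppose Assumption 3.3 holds and $n>\dim S$. Suppose that $S$ has interactions, or that $p$ is constant on no nonempty open set. Suppose also that one of the following holds:*

*(a) $\mathcal B$ is the space of polynomials of degree at most $k$, for some $k\ge2$;*

*(b) $S=(W,X,WX)$;*

*(c) $\mathbb X$ is a bounded interval, $S$ and the log densities extend analytically to a neighborhood of its closure, and $\mathcal B$ contains $x$ and a function that is not affine.*

*Then $S$ balances $P$ and $Q$ at size $n$ if and only if $Q$ is a tilt of $P$.*

In (a) and (c) the interaction terms are unrestricted. The idea is that a nonlinear average, such as the sample variance, can reveal that all the other units lie near one point. On that event, balance makes the leading departure from the exponential family orthogonal to itself.

Mundlak's statistic cannot locate the units in this way, except near a corner of the support. One corner turns out to be enough.

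**Theorem 3** (Mundlak's averages on a rectangle). *Let $S=(W,X)$, $n\ge3$, and $\mathbb X=\prod_{i\le d}(0,b_i)$ with $b_i\le\infty$. Suppose the Lebesgue densities of $P$ and $Q$ extend to positive $C^\infty$ functions on $\prod_i[0,b_i)$. Suppose that on this set $p(x)>p(0)$ for $x\ne0$, and that $\partial_ip(0)>0$ for all $i$. Then $S$ balances $P$ and $Q$ at size $n$ if and only if $Q$ is a tilt of $P$.*

After reflecting coordinates, this covers any propensity score on a closed rectangle whose partial derivatives never vanish. Three units suffice however many covariates there are. Without a corner the conclusion can fail.

**Theorem 4** (Mundlak's averages with a normal covariate). *Let $S=(W,X)$, $n\ge3$ and $\mathbb X=\mathbb R$. Suppose $X\mid W=w\sim\mathcal N(\delta w,1)$ under $P$, with $\delta\neq0$. Then $S$ balances $P$ and $Q$ at size $n$ if and only if, almost everywhere,*

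$$\frac{dQ}{dP}(w,x)=e^{\theta w+\beta x}\,\varpi(x)$$

*for constants $\theta,\beta$ and a function $\varpi$ with period $\delta/(n-1)$.*

If $\varpi$ is continuous with least period $|\delta|/N$ for an integer $N$, balance holds exactly when $n-1$ divides $N$. For $N=12$, Mundlak's averages work in groups of $2,3,4,5,7$ and $13$ units, and at no other size.

### 3.3 Discussion

**The role of the conditions.** Let $d=1$ and $n=k+1$. If $S=(W,WX,\dots,WX^k)$, then $(X_i,\overline S)$ almost surely reveals $W_i$, so any two laws are balanced. If $S=(W,X,\dots,X^k)$, then $(X_i,\overline S)$ reveals all the covariates up to order, and a logit intercept gives balance for any covariate distributions. Hence both Theorem 1 and Theorem 2 can fail at $n=\dim S$.

Some condition on $p$ is also needed. If there are no interactions and $W$ is independent of $X$ in each group, the covariate distributions can be arbitrary. Similarly, in Theorem 3, a covariate independent of all other variables could have any distribution.

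**Experiments.** Suppose the propensity score is the same in all groups, so that no group adjustment is required. In the settings of Theorems 2 and 3, conditioning on $\overline S$ preserves unconfoundedness for all outcomes if and only if the log covariate densities differ by elements of $\mathcal B$. Adding group averages is therefore an assumption about the covariates, and not merely a precaution.

**The textbook logit model.** Let $X\sim\mathcal N(\mu_l,1)$ and $\operatorname{logit}p_l(x)=\alpha_l+\beta x$, with $\beta\neq0$. The log likelihood ratio of two groups is an affine function of $(w,x)$ plus

$$\log\bigl(1+e^{\alpha_l+\beta x}\bigr)-\log\bigl(1+e^{\alpha_{l'}+\beta x}\bigr).$$

When $\alpha_l\ne\alpha_{l'}$ this term is bounded and nonconstant, so it is not a polynomial. No polynomial statistic covered by Theorem 2 balances the two groups at any $n>\dim S$.

**What fails.** Without balance, there is a set of labels $C$ such that $W_i$ and $\mathbf 1_{L\in C}$ are correlated given $(X_i,\overline S)$. Take $Y_i(0)=Y_i(1)=\mathbf 1_{L\in C}$. The treatment has no effect, yet the adjusted treated–control contrast is nonzero on part of the overlap set. Our results do not measure the size of this bias, and it may cancel in a particular average.

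## 4 Extensions

### 4.1 Discrete Covariates

The example in Section 2.1 generalizes as follows.

**Proposition 2.** *Let $S=(W,X)$ and $n\ge3$. Suppose $\mathbb X\subseteq\{0,1,2,\dots\}^d$ contains the unit vectors and, with each point, all nonnegative integer points below it. Suppose $p(x)>p(0)$ for $x\ne0$. Then $S$ balances $P$ and $Q$ at size $n$ if and only if $Q$ is a tilt of $P$.*

### 4.2 Many Group Sizes

The exceptions in Theorem 4 are tied to particular group sizes. With a scalar covariate this is a general feature.

**Proposition 3.** *Let $S=(W,X)$, and let $P$ and $Q$ have positive Lebesgue densities on an open interval. Suppose $X$ has an everywhere finite moment generating function under both laws, and $p$ is not almost everywhere constant. If $S$ balances $P$ and $Q$ at infinitely many sizes, then $Q$ is a tilt of $P$.*

### 4.3 The Number of Averages

Finally, we allow the averages to be tailored to the population.

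**Proposition 4.** *Suppose all groups share one positive covariate density on an open connected set. Let $\operatorname{logit}p_l(x)=\alpha_l+\varphi(x)$, where $\varphi$ is $C^1$ and nonconstant and $\alpha_l$ takes $J\le\infty$ distinct values. Among $C^1$ maps $\Phi$ such that $(W,\Phi(X))$ balances all pairs of groups at size $n$, the smallest dimension is $\min\{J,n\}-1$.*

With continuously varying intercepts, no fixed number of such averages works at all group sizes. This is so even though the groups differ in only one parameter.

## 5 Conclusion

For a broad class of specifications, the exponential family is the weakest assumption on treatments and covariates under which group averages remove confounding. Mundlak's own averages admit further solutions, which we classified in the normal model. Our results do not cover every statistic. Open cases include linear specifications with only some interactions, non-polynomial functions of several covariates, and Mundlak's averages at a single group size for non-normal laws on the whole line.

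## References

Altonji, J. G., and R. L. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. *Econometrica* 73.

Andersen, E. B. (1977). Sufficient statistics and latent trait models. *Psychometrika* 42.

Arkhangelsky, D., and G. W. Imbens (2022). Doubly robust identification for causal panel data models. *Econometrics Journal* 25.

Arkhangelsky, D., and G. W. Imbens (2024). Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies* 91. arXiv:1807.02099.

Barankin, E. W., and A. P. Maitra (1963). Generalization of the Fisher–Darmois–Koopman–Pitman theorem on sufficient statistics. *Sankhyā A* 25.

Ben-Michael, E., A. Feller, and L. Keele (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica* 78.

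Diaconis, P., and D. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability* 1.

Fu, L., R. Wang, and Z. Zhang (2026). Graph neural networks for generalized Mundlak estimator under network confounding. arXiv:2605.29238.

Greenland, S., J. Pearl, and J. M. Robins (1999). Causal diagrams for epidemiologic research. *Epidemiology* 10.

He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv preprint.

Heyde, C. C. (1963). On a property of the lognormal distribution. *Journal of the Royal Statistical Society B* 25.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Transactions of the American Mathematical Society* 39.

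Liu, L., A. Poirier, and J.-L. Shiu (2021). Identification and estimation of partial effects in nonlinear semiparametric panel models. arXiv:2105.12891.

Magnac, T. (2004). Panel binary variables and sufficiency: Generalizing conditional logit. *Econometrica* 72.

Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica* 46.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Doklady Akademii Nauk SSSR* 83.

Skinner, C. J., and J. D'Arrigo (2011). Inverse probability weighting for clustered nonresponse. *Biometrika* 98.

Stieltjes, T.-J. (1894). Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse* 8.

## Appendix A. Balance and the assignment model

**Notation.** Let $f$ be the density of $P$, and put $\lambda=dQ/dP$, $\omega=p/(1-p)$ and

$$c(x)=\log\frac{\lambda(1,x)}{\lambda(0,x)}=\operatorname{logit}\tilde p(x)-\operatorname{logit}p(x).$$

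Number the unit of interest $0$ and the others $1,\dots,m$, where $m=n-1$. Sums and products over $j$ run from $1$ to $m$. Put $T=\sum_jS(W_j,X_j)$. The likelihood ratio of $T$ is $r(T)=\mathbb E_P[\prod_j\lambda(W_j,X_j)\mid T]$.

For $\mathbf w\in\{0,1\}^m$, define the functions $T_{\mathbf w}=\sum_jS(w_j,x_j)$ and $F_{\mathbf w}=\prod_jf(w_j,x_j)$ on $\mathbb X^m$. Write $|\mathbf w|=\sum_jw_j$, and let $\mathbb E_{\mathbf w}$ denote expectation under the density proportional to $F_{\mathbf w}$. Let $\sigma_q$ be the $q$-th elementary symmetric polynomial. For a function $g$ on $\mathbb X$, write $u=\log g$ and $G=\prod_jg(x_j)$.

**Proof of Proposition 1.** The laws $P_l$ are mutually absolutely continuous. Pairwise balance is therefore equivalent to $W_0\perp\!\!\!\perp L\mid X_0,\overline S$. This follows from (1.1) when both potential outcomes equal a Borel injection of $L$ into $[0,1]$. Conversely, Assumptions 3.1 and 3.2 give

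$$\mathbb E[W_0\mid Y_0(0),Y_0(1),X_0,\overline S,L]=\mathbb E[W_0\mid X_0,\overline S,L].$$

Under balance the right side is a function of $(X_0,\overline S)$, which yields (1.1). ∎

**Lemma A1.** *Let $\mu_w$ be the law under $P$ of $(X_0,n\overline S)$, restricted to the event $W_0=w$.*

*(i) Balance holds if and only if, for $\mu_0\wedge\mu_1$-almost all $(x,t)$,*

$$\lambda(1,x)\,r\bigl(t-S(1,x)\bigr)=\lambda(0,x)\,r\bigl(t-S(0,x)\bigr). \tag{A.1}$$

*In particular, tilts are balanced.*

*(ii) Let $S=(W,\Phi(X))$ and $T=(K,B)$. Balance holds if and only if $\lambda(w,x)=e^{\theta w}g(x)$ for some $\theta$ and $g$, and $\mathbb E_P[G\mid K,B]$ is a function $\rho(B)$ of $B$ alone. In that case $\mathbb E_{\mathbf w}[G\mid B]=\rho$ for every $\mathbf w$. Moreover, if $v$ is $\omega$ minus any constant, then for $0\le q\le m$,*

$$\mathbb E_{\mathbf 0}\bigl[(G-\rho)\,\sigma_q\bigl(v(x_1),\dots,v(x_m)\bigr)\,\big|\,B\bigr]=0. \tag{A.2}$$

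*Proof.* (i) The conditional treatment probability under $P$ is $d\mu_1/d(\mu_0+\mu_1)$. Passing to $Q$ multiplies $\mu_w$ by the positive function $\lambda(w,x)r(t-S(w,x))$. The probability is unchanged exactly when it equals $0$ or $1$, or the two factors agree. For a tilt, both factors are the same exponential function of $t$.

(ii) The laws of $B$ given the different values of $K$ are equivalent. Hence (A.1) reads $e^{c(x)}=r(\kappa+1,b)/r(\kappa,b)$ for $0\le\kappa<m$ and almost all $(x,b)$ under a product measure. This holds if and only if both sides equal a constant $e^\theta$. When $c=\theta$ we have $r=e^{\theta K}\mathbb E_P[G\mid K,B]$, which gives the equivalence.

By symmetry, conditioning on the whole treatment vector instead of $K$ does not change this conditional expectation. Since $F_{\mathbf w}=F_{\mathbf 0}\prod_j\omega(x_j)^{w_j}$, we get $\mathbb E_{\mathbf 0}[(G-\rho)\prod_j\omega(x_j)^{w_j}\mid B]=0$ for all $\mathbf w$. Equation (A.2) is a linear combination of these identities. ∎

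Part (i) gives the "if" direction of Theorems 2 and 3 and Proposition 2. This direction is the theorem of Arkhangelsky and Imbens (2024).

We will use the following *spanning fact*. Take $D$ smooth functions of $(w,x)$, no nontrivial combination of which is constant in $x$ for both values of $w$. Their vectors of partial derivatives span $\mathbb R^D$, so $D$ of these vectors form a basis. Hence the sum of the functions over $D$ or more units has a surjective derivative at some treatments and covariates.

Write $S=(W,\tilde S)$ and $\Delta=\tilde S(1,\cdot)-\tilde S(0,\cdot)$. Call $\mathbf w'\in\{0,1\}^{m-1}$ *regular* if the map $\sum_{j<m}\tilde S(w_j',x_j)$ has a surjective derivative somewhere. If $n>\dim S$, then $m-1\ge\dim\tilde S$, so a regular vector exists. From now on, $B=\sum_j\Phi(x_j)$, where $(1,\Phi)$ is a basis of $\mathcal B$.

**Lemma A2.** *Suppose Assumption 3.3 holds, $S$ has interactions, and $S$ balances $P$ and $Q$. Let $\mathbf w'$ be regular and $\kappa=|\mathbf w'|$. Then $c\in\mathcal D$, so that $\lambda=e^{\theta^\top S}g(x)$ for some $\theta$ and some smooth $g>0$. Moreover, there are a function $\rho$ and a nonzero analytic function $\mathcal J$ on $\mathbb X^m$ such that:*

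*(i) $\mathbb E_{\mathbf w}[G\mid T_{\mathbf w}]=\rho$ whenever $|\mathbf w|\in\{\kappa,\kappa+1\}$;*

*(ii) near any point where $\mathcal J\ne0$, $\rho$ is almost everywhere a function of $B$.*

*Proof.* Let $\mathcal J$ be a maximal Jacobian minor of $\sum_{j<m}\tilde S(w_j',x_j)$ that does not vanish identically. It is analytic, so its zero set is null. Let $O$ be the image of $\{\mathcal J\ne0\}$ under this map; it is open.

Given $K=\kappa+w$, with $w\in\{0,1\}$, the sum $\sum_j\tilde S(W_j,X_j)$ has a Lebesgue density under both laws. These densities are locally bounded below near every point $s+\tilde S(w,x)$ with $s\in O$ and $x\in\mathbb X$. Hence $R_{\kappa+w}=\log r(\kappa+w,\cdot)$ is locally integrable near such points.

Suppose units $0$ and $m$ both have covariate $x$ and have opposite treatments. The group total is then $(\kappa+1,\ s+\tilde S(0,x)+\tilde S(1,x))$, whichever of the two is treated. By the previous paragraph, $\mu_0$ and $\mu_1$ both have positive densities on the open set of pairs of a covariate $x$ and such a total, with $s\in O$. Put $t=s+\tilde S(0,x)$. Then (A.1) gives

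$$R_{\kappa+1}\bigl(t+\Delta(x)\bigr)-R_\kappa(t)=c(x) \tag{A.3}$$

for Lebesgue almost all $(x,t)$ with $t-\tilde S(0,x)\in O$.

Work on a product of small balls in this set, and mollify in $t$. The mollified functions $R^*_\kappa,R^*_{\kappa+1}$ satisfy (A.3) at every point of a smaller product. Differentiating in $t$ gives $\nabla R^*_{\kappa+1}(t+\Delta(x))=\nabla R^*_\kappa(t)$. Differentiating in $x$ then gives

$$\partial_ic(x)=\nabla R^*_\kappa(t)^\top\partial_i\Delta(x),\qquad i=1,\dots,d. \tag{A.4}$$

Fixing $t$ shows that $c$ agrees with an element of $\mathcal D$ near each point of $\mathbb X$. By analyticity and connectedness, $c=\theta_0+\tilde\theta^\top\Delta$ on all of $\mathbb X$. Put $\theta=(\theta_0,\tilde\theta)$.

For (i), note that $\mathbb E_{\mathbf w}[G\mid T_{\mathbf w}]=e^{-\theta^\top T_{\mathbf w}}r(T_{\mathbf w})$. By (A.3), this function is almost everywhere the same for $\mathbf w=(\mathbf w',0)$ and $\mathbf w=(\mathbf w',1)$. By symmetry, it is the same for any two vectors with $\kappa$ and $\kappa+1$ ones that differ in one coordinate. Such steps connect all vectors with $\kappa$ or $\kappa+1$ ones. Call the common function $\rho$.

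For (ii), let $V=\{a:a^\top\Delta\text{ is constant}\}$. By (A.4) and analyticity, $\nabla R_\kappa^*(t)-\tilde\theta\in V$. So on a small ball, $R^*_\kappa(t)-\tilde\theta^\top t$ depends only on the projection of $t$ on $V$. Letting the mollifier shrink, the same holds almost everywhere for $R_\kappa(t)-\tilde\theta^\top t$. For $a\in V$, the function $a^\top\tilde S$ is an element of $\mathcal B$ plus a multiple of $w$. For fixed treatments, the projection of $\sum_j\tilde S(w_j,x_j)$ on $V$ is therefore a function of $B$. ∎

**Proof of Theorem 1.** With interactions, apply Lemma A2. Without them, $\mathcal S=\mathcal B\oplus\mathbb RW$, and Lemma A1(ii) shows that $c$ is constant. ∎

## Appendix B. Proof of Theorem 2

Assume balance. With interactions, take $g,\rho,\kappa,\mathcal J$ from Lemma A2. Without them, take $g,\rho$ from Lemma A1(ii); conclusions (i) and (ii) of Lemma A2 then hold with any $\kappa$ and with $\mathcal J=1$. We must show that $u=\log g\in\mathcal B$.

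**Case (b).** Here $m\ge3$, and $\mathbf w'=(1,0,\dots,0)$ is regular, so we may take $\kappa=1$. The choice $\mathbf w=(1,0,\dots,0)$ shows that $\rho$ is $g(x_1)$ times a function of $x_2+\dots+x_m$. The choice $\mathbf w=(1,1,0,\dots,0)$ shows that $\rho$ is a function of $(x_1+x_2,\ x_3+\dots+x_m)$.

Fix $x_3,\dots,x_m$ outside a null set. We obtain measurable functions $\alpha,\beta$ with $u(x_1)+\beta(x_2)=\alpha(x_1+x_2)$ almost everywhere. Since $u$ is smooth, Fubini's theorem shows that $\alpha$, and then $\beta$, have smooth versions. Differentiating once in each variable gives $\nabla^2\alpha=0$. Hence $u$ is affine.

**Cases (a) and (c).** In case (c), put $k=\dim\mathcal B-1$. In both cases $k+1\le\dim\mathcal B\le\dim S\le m$.

*Step 1: local coordinates.* Take $x_0\in\mathbb X$ and a nonzero vector $a$, with $a=1$ in case (c). Complete $a$ to a basis $a,a_2,\dots,a_d$. For small $\varepsilon>0$, write

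$$x_j=x_0+\varepsilon y_ja+\varepsilon^2\sum_{i\ge2}z_{ji}a_i,\qquad \xi=(y,z)\in\mathbb R^{md},\qquad M_i=\sum_jy_j^i.$$

All error terms below are uniform over bounded $\xi$. We will choose $(x_0,a)$ so that four properties hold.

1. Some condition on $B$ defines a set $\Omega_\varepsilon$ of values of $\xi$ that lies between two fixed balls centered at the origin.
2. Some invertible affine transformation $B_\varepsilon$ of $B$ extends smoothly in $(\varepsilon,\xi)$ to $\varepsilon=0$. The limit $B_0$ is a polynomial map with $M_1,\dots,M_k$ among its components, and $(B_0,M_{k+1})$ has a surjective derivative somewhere.
3. For some number $\chi$, the sum $\sum_ju(x_j)$ equals an affine function of $B$ plus $\varepsilon^{k+1}\chi M_{k+1}+O(\varepsilon^{k+2})$.
4. With interactions, some element of $\mathcal D$ has a nonzero derivative in direction $a$ at $x_0$. Without interactions, $\omega$ does.

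In case (a), property 4 holds for a dense set of pairs $(x_0,a)$. Take $\Omega_\varepsilon=\{\|\xi\|^2\le1\}$, which is a condition on $B$ because $k\ge2$. Let $B_\varepsilon=B_0$ list the sums over $j$ of the monomials of degrees $1,\dots,k$ in $(y_j,z_j)$. The spanning fact gives property 2, since $\dim\mathcal B\le m$. Taylor's theorem gives property 3, with $\chi=\partial_a^{k+1}u(x_0)/(k+1)!$. If $\chi=0$ for all these pairs, then $u$ is a polynomial of degree at most $k$.

In case (c), take $\varphi\in\mathcal B$ that is not affine. Changing its sign if necessary, we may assume that it lies somewhere strictly below the chord joining the endpoints of its graph. For $\alpha$ near the slope of that chord, $\varphi(x)-\alpha x$ attains its minimum over the closed interval only in the interior. The minimum value is concave in $\alpha$, so it is differentiable outside a countable set, and there the minimizer is unique. Different values of $\alpha$ give different minimizers, because $\varphi'=\alpha$ at the minimizer.

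We thus have uncountably many unique minimizers $x_0$. Discard the finitely many at which $\varphi''$ vanishes, the Wronskian of $(1,\Phi)$ vanishes, or property 4 fails. At each remaining point, some $b_*\in\mathcal B$ lies between two positive multiples of $(x-x_0)^2$ on all of $\mathbb X$. Take $\Omega_\varepsilon=\{\sum_jb_*(x_j)\le\varepsilon^2\}$.

Since the Wronskian is nonzero, there are $b_i\in\mathcal B$ with $b_i(x)=(x-x_0)^i+O(|x-x_0|^{k+1})$ for $1\le i\le k$. Take $B_\varepsilon=(\varepsilon^{-i}\sum_jb_i(x_j))_{i\le k}$, so that $B_0=(M_1,\dots,M_k)$. Similarly, $u$ equals an element of $\mathcal B$ plus $\chi(x-x_0)^{k+1}+O(|x-x_0|^{k+2})$. Here $\chi=0$ exactly when the Wronskian of $(1,\Phi,u)$ vanishes at $x_0$. If this happens at all our points, that Wronskian vanishes identically. Analytic functions with zero Wronskian are linearly dependent, so $u\in\mathcal B$.

In both cases it remains to prove that $\chi=0$.

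*Step 2: the residual.* Divide $G$ and $\rho$ by the exponential of the affine function in property 3. This preserves conclusions (i) and (ii) of Lemma A2, because $B$ is a function of each $T_{\mathbf w}$. Now $G=1+\varepsilon^{k+1}\chi M_{k+1}+O(\varepsilon^{k+2})$ on $\Omega_\varepsilon$. Since $\Omega_\varepsilon$ is $T_{\mathbf w}$-measurable, $\rho=1+\varepsilon^{k+1}\rho_\varepsilon$ there, with $\rho_\varepsilon$ uniformly bounded. Put

$$\eta=\varepsilon^{-k-1}(G-\rho)=\chi M_{k+1}-\rho_\varepsilon+O(\varepsilon).$$

Let $|\mathbf w|\in\{\kappa,\kappa+1\}$. For bounded functions $\zeta$ of $T_{\mathbf w}$, conclusion (i) gives $\int_{\Omega_\varepsilon}\eta\,\zeta F_{\mathbf w}\,d\xi=0$. On $\Omega_\varepsilon$, the function $F_{\mathbf w}$ is a positive constant plus $O(\varepsilon)$. Hence

$$\int_{\Omega_\varepsilon}\eta\,\zeta\,d\xi=O(\varepsilon) \tag{B.1}$$

whenever $\zeta$ is within $O(\varepsilon)$ of a uniformly bounded function of $T_{\mathbf w}$. This applies to $\rho_\varepsilon$ and to every fixed polynomial in $M_1,\dots,M_k$.

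*Step 3: (B.1) also holds for $\zeta=M_{k+1}$.* First suppose there are no interactions. Put $v=\omega-\omega(x_0)$, so that $v(x_j)=\varepsilon\gamma y_j+O(\varepsilon^2)$ with $\gamma\ne0$. Equation (A.2) with $q=k+1$ gives (B.1) for $\zeta=\sigma_{k+1}(y)$. By Newton's identities, $\sigma_{k+1}(y)$ equals $(-1)^kM_{k+1}/(k+1)$ plus a polynomial in $M_1,\dots,M_k$. The claim follows.

Now suppose there are interactions. By property 4, some $s\in\mathcal S$ satisfies

$$\varepsilon^{-1}\sum_j\bigl\{s(w_j,x_j)-s(w_j,x_0)\bigr\}=c_0M_1+c_1\mathbf w^\top y+O(\varepsilon),\qquad c_1\ne0.$$

The left side is a function of $T_{\mathbf w}$. So (B.1) holds for $\zeta=(\mathbf w^\top y)^{k+1}$ whenever $|\mathbf w|\in\{\kappa,\kappa+1\}$.

Let $C_q(\pi)$ be the $q$-th cumulant of a Bernoulli$(\pi)$ variable. If the $w_j$ are independent with this law, the $q$-th cumulant of $\mathbf w^\top y$ is $C_q(\pi)M_q$. Express the moment of order $k+1$ through cumulants, put $\pi=\tau/(1+\tau)$, multiply by $(1+\tau)^m$, and compare powers of $\tau$. This gives

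$$\sum_{|\mathbf w|=i}(\mathbf w^\top y)^{k+1}=h_iM_{k+1}+(\text{a polynomial in }M_1,\dots,M_k),$$

where

$$H(\tau)\equiv\sum_ih_i\tau^i=(1+\tau)^m\,C_{k+1}\Bigl(\frac\tau{1+\tau}\Bigr).$$

It suffices to show that $h_\kappa$ and $h_{\kappa+1}$ are not both zero. We have $C_2=\pi(1-\pi)$ and $C_{q+1}=\pi(1-\pi)C_q'$. By Rolle's theorem, $C_q$ has degree $q$ and $q$ simple roots in $[0,1]$, including $0$ and $1$. Thus $H$ has degree $m-1$, only real roots, and a simple root at zero.

If $h_\kappa=h_{\kappa+1}=0$, the nonzero polynomial $H^{(\kappa)}$ has a multiple root at zero. For a polynomial with only real roots, a multiple root of the derivative is a multiple root of the polynomial itself. So zero would be a multiple root of $H$, a contradiction.

*Step 4: conclusion.* Steps 2 and 3 give $\int_{\Omega_\varepsilon}\eta^2d\xi=O(\varepsilon)$, and therefore

$$\int_{\Omega_\varepsilon}(\chi M_{k+1}-\rho_\varepsilon)^2\,d\xi=O(\varepsilon). \tag{B.2}$$

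By analyticity, $\mathcal J=\varepsilon^N(\mathcal J_0(\xi)+O(\varepsilon))$ for some $N$ and some nonzero polynomial $\mathcal J_0$. Choose a point inside the smaller ball of property 1 at which $\mathcal J_0\ne0$ and $(B_0,M_{k+1})$ has a surjective derivative. Append linear functions $\Lambda$ so that $(B_0,M_{k+1},\Lambda)$ has an invertible derivative there.

By the inverse function theorem with a parameter, there is a fixed open box with the following property. For all small $\varepsilon$, the map $(B_\varepsilon,M_{k+1},\Lambda)$ sends a subset of $\Omega_\varepsilon\cap\{\mathcal J\ne0\}$ diffeomorphically onto the box, with uniformly bounded Jacobian.

By conclusion (ii), $\rho_\varepsilon$ is locally a function of the first block of these coordinates. Since the domain is a box, it is such a function on the whole box, almost everywhere. Integrating first over the coordinate $M_{k+1}$, we find that the left side of (B.2) is at least a fixed positive multiple of $\chi^2$. Hence $\chi=0$. ∎

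## Appendix C. Mundlak's specification

**Proof of Theorem 3.** Assume balance, and take $g$ from Lemma A1(ii). Multiplying $g$ by the exponential of an affine function multiplies $G$ and $\rho$ by the same function of $B$. So we may assume $u(0)=0$ and $\nabla u(0)=0$, and we must show that $g=1$.

Let $v=\omega-\omega(0)$ and $\gamma=\nabla\omega(0)$; all components of $\gamma$ are positive. Write $\sigma_2$ for $\sigma_2(v(x_1),\dots,v(x_m))$, and put $\psi(t)=\mathbb E_{\mathbf 0}[\sigma_2\mid B=t]$. Equation (A.2) with $q=0$ and $q=2$ gives

$$\mathbb E_{\mathbf 0}\bigl[(G-1)(\sigma_2-\psi(t))\mid B=t\bigr]=0. \tag{C.1}$$

For $t\in\mathbb X$, parametrize $\{B=t\}$ by $x_{ji}=t_i\xi_{ji}$. Under $\mathbb E^*$, let the vectors $(\xi_{1i},\dots,\xi_{mi})$, $i\le d$, be independent and uniform on the unit simplex. Conditional expectations given $B=t$ are then $\mathbb E^*$-expectations weighted by $F_{\mathbf 0}$. In particular, $\psi$ extends smoothly to $\prod_i[0,b_i)$, and by continuity (C.1) holds for every $t$ in that set. In this proof $|\cdot|$ is the $\ell^1$ norm.

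*Step 1: all derivatives of $u$ vanish at zero.* Otherwise, let $U=\sum_{|\alpha|=q}U_\alpha x^\alpha$, with $q\ge2$, be the lowest nonzero homogeneous term in the Taylor series of $u$. We have

$$G-1=\sum_jU(x_j)+O(|t|^{q+1}),\qquad 2\sigma_2=(\gamma^\top t)^2-\sum_j(\gamma^\top x_j)^2+O(|t|^3).$$

The terms of degree $q+2$ in (C.1) therefore give

$$\sum_{|\alpha|=q}\ \sum_{|\beta|=2}U_\alpha\frac{\gamma^\beta}{\beta!}\,C(\alpha,\beta)\,t^{\alpha+\beta}=0,\qquad C(\alpha,\beta)=\mathrm{Cov}^*\Bigl(\sum_j\xi_j^\alpha,\ \sum_j\xi_j^\beta\Bigr). \tag{C.2}$$

Write $m^{(\alpha)}=\prod_im(m+1)\cdots(m+\alpha_i-1)$. The Dirichlet moment formula gives

$$C(\alpha,\beta)=\frac{m\,\alpha!\,\beta!}{m^{(\alpha+\beta)}}\left[\frac{(\alpha+\beta)!}{\alpha!\,\beta!}+m-1-\frac{m\cdot m^{(\alpha+\beta)}}{m^{(\alpha)}m^{(\beta)}}\right].$$

If $x^\beta=x_ix_{i'}$ with $i\ne i'$, the bracket equals $\alpha_i\alpha_{i'}(m-1)/m$. If $x^\beta=x_i^2$, it equals $\alpha_i(\alpha_i-1)(m-1)/(2m+2)$. Thus $C(\alpha,\beta)$ is positive when $\beta\le\alpha$ componentwise, and zero otherwise.

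Let $\beta(\alpha)$ be the lexicographically largest $\beta\le\alpha$ with $|\beta|=2$. It corresponds to the first two factors of $x^\alpha$ when the factors are listed by increasing index. So $\beta(\cdot)$ is lexicographically nondecreasing on $\{|\alpha|=q\}$. Let $\alpha^*$ be the largest $\alpha$ with $U_\alpha\ne0$. Exactly one nonzero term of (C.2) contains the monomial $t^{\alpha^*+\beta(\alpha^*)}$, which is a contradiction.

*Step 2: uniqueness away from zero.* Put $E(x)=(g(x)-1)f(0,x)$. Restrict $t$ to a compact rectangle $[0,b']$ with $b_i'<b_i$. Constants may depend on this rectangle.

Insert $G-1=\sum_j(g(x_j)-1)\prod_{i<j}g(x_i)$ into (C.1), and relabel the units in each term. We obtain

$$\int_{[0,t]}E(x)\,N(t,x)\prod_{i\le d}(t_i-x_i)^{m-2}\,dx=0. \tag{C.3}$$

Here $N(t,x)$ is the uniform average, over nonnegative vectors $x_2,\dots,x_m$ with sum $t-x$, of

$$\Bigl(\sum_{j=1}^m\ \prod_{2\le i\le j}g(x_i)\Bigr)\Bigl(\prod_{j\ge2}f(0,x_j)\Bigr)\Bigl\{\sigma_2\bigl(v(x),v(x_2),\dots,v(x_m)\bigr)-\psi(t)\Bigr\}.$$

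The function $N$ is smooth and $O(|t|^2)$ on $\{0\le x\le t\}$, so its gradient is $O(|t|)$. Since $v(0)=0$, we have $N(t,t)=-mf(0,0)^{m-1}\psi(t)$. The assumptions on $p$ give $v(x)\ge c_1|x|$ on the rectangle, with $c_1>0$. Hence $\psi(t)\ge c_2\,\mathbb E^*[|x_1||x_2|]\ge c_3|t|^2$, with $c_3>0$.

Apply $\prod_i\partial_{t_i}^{m-1}$ to (C.3), one coordinate at a time. Each coordinate produces a boundary term and an integral term, so

$$\sum_{I\subseteq\{1,\dots,d\}}\bigl((m-2)!\bigr)^{d-|I|}\int_{[0,t_I]}E(x)\,N_I(t,x)\,dx_I=0.$$

In the term indexed by $I$ we have $x_i=t_i$ for $i\notin I$, and

$$N_I=\Bigl(\prod_{i\in I}\partial_{t_i}^{m-1}\Bigr)\Bigl[N\prod_{i\in I}(t_i-x_i)^{m-2}\Bigr].$$

All the $N_I$ are bounded. If $I=\{i\}$, each term of $N_I$ contains either a first derivative of $N$ or a factor $t_i-x_i$, so $N_I=O(|t|)$. Thus $|N_I|\le C|t|^{2-|I|}$ for every nonempty $I$. Solving for the term with $I=\emptyset$ gives

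$$|E(t)|\le C\sum_{I\ne\emptyset}|t|^{-|I|}\int_{[0,t_I]}|E(x)|\,dx_I.$$

By Step 1, $A_q=\sup_{t\neq0}|E(t)|/|t|^q$ is finite for every $q$. For nonempty $I$ we have $\int_{[0,t_I]}|x|^qdx_I\le|t|^{q+|I|}/(q+1)$. Hence $A_q\le2^dCA_q/(q+1)$, with $C$ independent of $q$. For large $q$ this forces $A_q=0$. So $g=1$ on the rectangle, which was arbitrary. ∎

**Proof of Theorem 4.** Put $h=\delta/m$. By Lemma A1(ii) and (2.1), balance holds if and only if $\lambda=e^{\theta w}g(x)$ and

$$\mathbb E\prod_jg\bigl(b/m+h(mw_j-|\mathbf w|)+\epsilon_j-\bar\epsilon\bigr) \tag{C.4}$$

is free of $\mathbf w$ for almost all $b$. The arguments of $g$ sum to $b$. So this holds when $g=e^{\beta x}\varpi$ and $\varpi$ has period $h$.

Conversely, assume balance, and put $\Pi(s)=\mathbb Eg(s+\epsilon_1)\in(0,\infty]$. Substitute $b/m=s+\bar\epsilon$ in (C.4) and take expectations. Since $\bar\epsilon$ is independent of the residuals, we get

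$$\Pi\bigl(s+(m-\kappa)h\bigr)^\kappa\,\Pi(s-\kappa h)^{m-\kappa}=\Pi(s)^m,\qquad \kappa=0,\dots,m.$$

The value $\Pi(0)$ is finite because $Q$ is a probability law. The cases $\kappa=1$ and $\kappa=m-1$ show that finiteness at $s$ implies finiteness at $s\pm h$. Now $e^{s^2/2}\Pi(s)$ is a Laplace transform of a positive function. It follows that $\ell=\log\Pi$ is finite and smooth on $\mathbb R$, with $\ell''\ge-1$.

Replacing $s$ by $s+\kappa h$ gives $m\ell(s+\kappa h)=\kappa\ell(s+mh)+(m-\kappa)\ell(s)$. The right side is affine in $\kappa$, and $m\ge2$. So the increment $\iota(s)=\ell(s+h)-\ell(s)$ has period $h$, and

$$\ell''(s)+N\iota''(s)=\ell''(s+Nh)\ge-1$$

for all integers $N$. Thus $\iota''=0$. Being periodic, $\iota$ equals a constant, which we write as $\beta h$. By uniqueness of Laplace transforms, $g(x+h)=e^{\beta h}g(x)$ almost everywhere. Take $\varpi=e^{-\beta x}g$. ∎

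## Appendix D. Extensions

**Proof of Proposition 2.** The derivation of (C.1) used only (A.2), so it holds here. Normalize $g$ to equal one at the origin and at the unit vectors. Suppose $t$ is a minimal point with $g(t)\ne1$. Then $t$ is a sum of two nonzero points of $\mathbb X$, so $\psi(t)>0$. On $\{B=t\}$ we have $G=1$, except at the permutations of $(t,0,\dots,0)$, where $\sigma_2=0$. Hence (C.1) gives $(g(t)-1)\psi(t)=0$, a contradiction. ∎

**Proof of Proposition 3.** We use the tilting argument familiar from conditional limit theorems (Diaconis and Freedman, 1988). We also use the theorem of Prokhorov (1952): standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation.

By Lemma A1(ii), $\lambda=e^{\theta w}g$. Let $k_w(s)=\log\int e^{sx}f(w,x)\,dx$, and define $\tilde k_w$ with $gf$ in place of $f$. Put $D=k_1-k_0$ and $\tilde D=\tilde k_1-\tilde k_0$. Each of $k_w'$ and $\tilde k_w'$ is an increasing diffeomorphism from $\mathbb R$ onto $\mathbb X$. For $\pi\in(0,1)$ and $s\in\mathbb R$, there is therefore a unique solution $\tilde s(\pi,s)$, smooth in both arguments, of

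$$(1-\pi)\tilde k_0'(\tilde s)+\pi\tilde k_1'(\tilde s)=(1-\pi)k_0'(s)+\pi k_1'(s). \tag{D.1}$$

Consider the laws with densities proportional to $e^{\alpha w+sx}f$ and $e^{\tilde\alpha w+\tilde sx}gf$, where $\alpha=\operatorname{logit}\pi-D(s)$ and $\tilde\alpha=\operatorname{logit}\pi-\tilde D(\tilde s)$. They give $(W,X)$ the same mean. Let $\nu$ and $\tilde\nu$ be the corresponding densities of $(K,B)$. At a balanced size, Lemma A1(ii) gives

$$\frac{\tilde\nu(\kappa+1,b)}{\tilde\nu(\kappa,b)}=e^{\tilde\alpha-\alpha}\,\frac{\nu(\kappa+1,b)}{\nu(\kappa,b)}. \tag{D.2}$$

Under both laws $K$ is binomial$(m,\pi)$. Apply Prokhorov's theorem separately to the treated and the control units. Uniformly for $|\kappa-m\pi|\le m^{2/3}$, each conditional law of $B$ given $K=\kappa$ is within $o(1)$ in total variation of a normal law. Its variance is a fixed multiple of $m$, and its mean is affine in $\kappa$ with a fixed slope.

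It follows that each ratio in (D.2) tends to one in probability under its own law. By (D.1), the two conditional means differ by $O(|\kappa-m\pi|)$, so the mass of $\min(\nu,\tilde\nu)$ stays away from zero. Both ratios are thus close to one on a common set of positive measure. Hence $\tilde\alpha=\alpha$, that is,

$$\tilde D\bigl(\tilde s(\pi,s)\bigr)=D(s). \tag{D.3}$$

Since $p$ is not constant, the analytic functions $D$ and $\tilde D$ are not constant. The level sets of $\tilde D$ are discrete, so $\tilde s$ does not depend on $\pi$. Then (D.1) gives $\tilde k_w'(\tilde s)=k_w'(s)$ for both $w$, and so $\tilde D'(\tilde s)=D'(s)$. Differentiating (D.3) now gives $d\tilde s/ds=1$ wherever $D'\ne0$, and hence everywhere. Thus $\tilde k_0(s+s_0)-k_0(s)$ is constant for some $s_0$. By uniqueness of Laplace transforms, $g(x)e^{s_0x}$ is constant. ∎

**Proof of Proposition 4.** Let $P$ be one of the groups, with intercept $\alpha$, and put $z_l=e^{\alpha_l-\alpha}-1$. Then $dP_l/dP=(1+z_l)^wg_l(x)$, where $g_l=(1+z_lp)^{-1}$. Write $G_l=\prod_jg_l(x_j)$.

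We claim that $(W,\Phi)$ balances $P$ and $P_l$ if and only if $G_l$ is almost everywhere a function of $B$. The "if" part is Lemma A1(ii). Conversely, under balance $G_l/\rho$ is the likelihood ratio of the $m$ units divided by that of $T$. Hence $\mathbb E_P[G_l/\rho]=1$ and $\mathbb E_{P_l}[\rho/G_l]=1$. The ratio depends only on the covariates, whose law is common to both groups. So $\mathbb E_P[G_l/\rho+\rho/G_l]=2$, which forces $G_l=\rho$.

For the upper bound, we may take $\Phi$ to list the $J-1$ functions $\log g_l$ with $z_l\ne0$, when $J$ is finite. We may also take $\Phi=(p,p^2,\dots,p^{n-1})$, whose sums determine $p(x_1),\dots,p(x_m)$ up to order.

For the lower bound, let $k=\min\{J,n\}-1$, and choose $k$ distinct nonzero values $z_l$. Consider the nonempty open set where the $p(x_j)$ are distinct and every $\nabla p(x_j)$ is nonzero. On this set the map $(\log G_l)_{l\le k}$ has rank $k$, because the Cauchy matrix $\bigl(1/(z_l^{-1}+p(x_j))\bigr)_{l,j\le k}$ is nonsingular.

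Choose a point of this set at which the rank of $B$ is largest, so that the rank is constant nearby. By the constant rank theorem and continuity, each $\log G_l$ is constant on the local level sets of $B$. Therefore $k\le\operatorname{rank}B\le\dim\Phi$. ∎
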